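\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage{booktabs}
\usepackage[authoryear]{natbib}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\Var}{Var}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left|#1\right|}

\begin{document}

\begin{frontmatter}

\title{A Sandpile Determines the Terminal Error of Event-Based Prescribed
Performance Consensus after a Large Set-Point Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines where the followers of an event-based prescribed
performance consensus protocol come to rest. On any leader-rooted directed
graph, the number of broadcasts of a follower times its threshold exceeds the
same product for the leader by at most an explicit constant, so the network
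falls silent once the leader stops. After a large set-point change without
overshoot, the terminal error is given exactly by a recurrent configuration of
an Abelian sandpile. It is independent of the gains and performance functions,
and depends on the initial states only through their remainders modulo the
thresholds. For a common follower threshold $c$ and uniformly random
remainders, the last broadcast of follower $i$ trails that of the leader by
$c(T_i+\Lambda_i)/2$ on average. Here $T_i$ is the mean length of a random walk
from $i$ to the leader, and $\Lambda_i$ is the mean number of cycles removed by
its loop erasure. The mean terminal error is therefore between $1/2$ and $3/4$
of the worst case on every graph. In the interior of a large square grid pinned
at its boundary, the ratio concentrates at $21/32$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

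Event-based broadcasting lets an agent stay silent until its state has moved
by a threshold from its last transmitted value \citep{Seyboth2013}. With
constant thresholds, the price is a residual disagreement. The usual analysis
treats the sampling errors as bounded disturbances, which gives an upper bound
on this disagreement, and it limits communication through a minimum
inter-event time \citep{Seyboth2013,Kia2015,Nowzari2019}. It does not reveal
whether the sampling errors of different agents cancel or accumulate, or
whether broadcasts can sustain one another around a cycle.

\citet{Gkesoulis2026} recently combined this trigger with prescribed
performance control (PPC) on leader-rooted directed graphs. Their bound on the
neighborhood disagreement is the sum of a performance function, a correction
term, and a threshold budget that assumes every incoming sample to be as wrong
as possible. The designer can shape the first two terms through the
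controller. It is natural to hope that the third is mostly an artifact of
worst-case reasoning, or that a tighter controller would reduce its effect.

We therefore ask where the followers actually stop, and how many broadcasts
they spend on the way. The answer comes from a particular feature of that
protocol: a follower compares its \emph{current} state with \emph{held}
neighbor samples. It consequently stays silent until the average of those
samples is more than one threshold away from its own last broadcast. It then
transmits and passes the discrepancy to its out-neighbors. This is the toppling
rule of the Abelian sandpile \citep{Bak1987,Dhar1990}, with real-valued heights
as in \citet{Gabrielov1993}.

The closest consensus results give upper bounds and extremal examples.
\citet{Ceragioli2018} study agents that use their own exact state and rounded
neighbor states. They bound the disagreement on weight-balanced graphs,
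construct rest points with disagreement of order $N^2$ on a path of $N$ agents,
and observe in simulations that disagreement is common. \citet{Wang2018} give
error bounds exponential in $N$ for resilient event-based protocols, together
with a worst-case example. Neither work identifies the rest point that is
reached, or its typical error, on a general graph. In statistical physics,
sandpiles have been derived from driven elastic media \citep{Narayan1994}. On
undirected graphs, their mean height is known to be related to spanning trees
and loop-erased walks
\citep{Priezzhev1994,Poghosyan2011,Levine2014,Kassel2016}. We extend that
relation to weighted directed graphs and turn it into a formula for the error
of each follower.

Three results are established. (i) For every admissible leader, the broadcasts
of each follower are bounded by those of the leader with an optimal,
gain-independent coefficient. After a large set-point change without
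overshoot, the terminal state is found exactly. (ii) In the latter situation,
the threshold term of \citet{Gkesoulis2026} is sharp on every graph. For a
common follower threshold, we obtain the exact mean error under uniformly
random initial remainders, as well as lower bounds valid for all remainders.
(iii) In the same random setting, the error in the interior of a
boundary-pinned square grid concentrates at $21/32$ of the worst case. We are
not aware of an earlier exact description of the terminal error of an
event-based consensus protocol on general graphs.

Section~\ref{sec:problem} recalls the protocol and states the problem.
Section~\ref{sec:sandpile} constructs the sandpile, and
Section~\ref{sec:analysis} contains the results and their proofs.
Section~\ref{sec:examples} evaluates them on examples, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

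\subsection{Notation and Preliminaries}

Vector inequalities are componentwise, $\one$ is the all-ones vector, and
$\one_S$ is the indicator of a set or event $S$. The leader is node $0$ and the
followers form $\mathcal V:=\{1,\ldots,N\}$. Follower $i$ receives from follower
$j$ with weight $a_{ij}\geq0$, where $a_{ii}=0$, and from the leader with weight
$b_i\geq0$. Let $A:=[a_{ij}]$, $b:=\col(b_i)$, $h_i:=\sum_ja_{ij}+b_i$,
$H:=\diag(h_i)$, and $W:=H-A$.

\begin{assum}\label{ass:graph}
Every follower is reachable from the leader along a directed path.
\end{assum}

Put $p_{ij}:=a_{ij}/h_i$, $p_{i0}:=b_i/h_i$,
$P:=[p_{ij}]_{i,j\in\mathcal V}$, and $p_i(S):=\sum_{q\in S}p_{iq}$. Consider the
random walk that steps from $i$ to $q$ with probability $p_{iq}$ and stops at
the leader. Its Green matrix is
\begin{equation}
G:=(I-P)^{-1}=W^{-1}H\geq0,
\end{equation}
where $G_{ik}$ is the mean number of visits to $k$ starting from $i$. The mean
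number of steps from $i$ is $T_i$, where $T:=G\one$. Note also that
$W^{-1}b=\one$.

\emph{Loop erasure} deletes each cycle of the walk as soon as it is closed. Let
$\Lambda_i$ be the mean number of cycles deleted from the walk started at $i$.
Each cycle has at least two steps, so
\begin{equation}
0\leq\Lambda\leq T/2.
\label{eq:Lambda}
\end{equation}

A \emph{random pointer map} $f$ assigns independently to each follower $j$ a
node $f(j)$, equal to $q$ with probability $p_{jq}$. The orbit of $j$ is
$j,f(j),f(f(j)),\ldots$, stopped at $0$. For $F\subseteq\mathcal V$, let $Z(F)$
be the principal minor of $I-P$ indexed by $F$, with $Z(\varnothing):=1$. By the
directed matrix-tree theorem, $Z(F)$ is the probability that $f$ has no cycle
contained in $F$.

\subsection{Terminal Error Problem}

In the protocol of \citet{Gkesoulis2026}, node $q$ broadcasts its state
$z_q\in\R$ at $t=0$ and whenever $\abs{z_q-\hat z_q}$ reaches a threshold
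$c_q>0$. Here $\hat z_q$ is its last broadcast, taken right-continuous. The
followers obey
\begin{equation}
\dot z_i=-\frac{k_i}{\varrho_i}\phi(\hat\xi_i),\qquad
\hat\xi_i:=\frac{h_i(z_i-w_i)}{\varrho_i},
\label{eq:protocol}
\end{equation}
where $w_i:=\sum_{q=0}^Np_{iq}\hat z_q$, $k_i>0$, and
$\phi(\xi):=\atanh(\xi)/(1-\xi^2)$. The envelope is $\varrho_i:=\rho_i+s_i$, in
which $\rho_i$ decays exponentially from $\rho_i^0$ to $\rho_i^\infty>0$. The
correction $s_i$ starts at zero, decays at a rate $\theta_i>0$, and grows by
$\Delta_i:=\sum_ja_{ij}c_j+b_ic_0$ at each reception that increases
$\abs{z_i-w_i}$. The neighborhood disagreement is $e:=W(z-z_0\one)$.

\begin{assum}\label{ass:leader}
The leader $z_0$ is continuously differentiable, $z_0$ and $\dot z_0$ are
bounded, and $\abs{e_i(0)}<\rho_i^0$ for all $i\in\mathcal V$.
\end{assum}

Under Assumptions~\ref{ass:graph} and~\ref{ass:leader}, \citet{Gkesoulis2026}
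prove that the solution is unique, complete, and non-Zeno, that each $s_i$ is
bounded, and that $|\hat\xi_i|\leq\beta_i$ for constants $\beta_i<1$. Hence
\eqref{eq:protocol} can be written as
\begin{equation}
\dot z_i=\gamma_i(t)(w_i-z_i),\qquad
\gamma_i:=\frac{k_ih_i}{\varrho_i^2}\,\frac{\phi(\hat\xi_i)}{\hat\xi_i},
\label{eq:pursuit}
\end{equation}
with $\phi(\xi)/\xi:=1$ at $\xi=0$, and $\gamma_i$ lies between two positive
constants.

They also prove $\abs{e}<\rho+s+\Delta$, which implies
$\abs{z-z_0\one}\leq W^{-1}(\rho+s)+W^{-1}\Delta$. With
$\bm c:=\col(c_1,\ldots,c_N)$ and $C:=\diag(c_1,\ldots,c_N)$, the threshold term
is
\begin{equation}
W^{-1}\Delta=\bar d+c_0\one,\qquad \bar d:=PG\bm c.
\label{eq:dbar}
\end{equation}
The part $c_0\one$ accounts for the leader's own sampling error. We measure
errors from the leader's last broadcast, so the relevant benchmark is $\bar d$.

We say that the leader makes a \emph{large set-point change to} $y$ if
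$\hat z_0(t)\leq y$ for all $t\geq0$, $\hat z_0(t)=y$ for all large $t$, and
\begin{equation}
y\one-z(0)\geq G\bm c.
\label{eq:large}
\end{equation}
Thus the leader may approach $y$ at any speed and need not be monotone, but its
broadcasts do not overshoot. Downward changes are treated by reversing all
signs. The problem is to find the \emph{terminal error}
$d:=\lim_{t\to\infty}(y\one-z(t))$ and to bound the number $M_q(t)$ of broadcasts
of node $q$ in $(0,t]$.

Typical behavior will refer to \emph{uniform remainders}. This means that $y$
is fixed and that the remainders of $z_i(0)$ modulo $c_i$ are independent and
uniform, with Assumption~\ref{ass:leader} and \eqref{eq:large} holding almost
surely. For instance, the $z_i(0)$ may be independent and uniform on intervals
whose lengths are multiples of $c_i$.

\section{Sandpile Representation}
\label{sec:sandpile}

The states are continuous, so every broadcast changes $\hat z_q$ by exactly
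$\pm c_q$. The lag $x:=y\one-\hat z$ therefore stays in the coset
$\varphi+C\Z^N$, where $\varphi:=y\one-z(0)$. When $\hat z_0=y$, we have
$w-\hat z=(I-P)x$. Call $x$ \emph{stable} if
\begin{equation}
(I-P)x\leq\bm c,
\label{eq:stable}
\end{equation}
that is, if no follower is being pulled past its upper threshold. An upward
broadcast by $i$ lowers the $i$th entry of $(I-P)x$ by $c_i$ and raises the
$j$th entry by $p_{ji}c_i$. It is thus a toppling, with $(I-P)x$ in the role of
the sand.

\begin{lem}\label{lem:greatest}
Every coset $\varphi+C\Z^N$ has a greatest stable element $g(\varphi)$. It
satisfies $g(\varphi)\leq G\bm c$, and its height vector
$\sigma:=C^{-1}(I-P)g(\varphi)$ lies in $(0,1]^N$.
\end{lem}

\begin{pf}
Since $(I-P)T=\one$, rounding $-KT$ to the coset gives a stable element for
large $K$. Multiplying \eqref{eq:stable} by $G\geq0$ gives $x\leq G\bm c$, so
each coordinate attains a maximum over the stable elements of the coset.
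Stability reads $x\leq\bm c+Px$ and is therefore preserved by componentwise
maxima. This yields $g(\varphi)$. Finally, if $\sigma_i\leq0$, then
$g(\varphi)+c_i\one_{\{i\}}$ would be stable.
\end{pf}

\begin{exmp}\label{ex:two}
Let $N=2$, $b_1=a_{12}=a_{21}=1$, $b_2=0$, $c_1=c_2=1$, and $y\in\Z$. Stability
means $x_1\leq1+x_2/2$ and $x_2\leq1+x_1$. The initial state $z(0)=\col(0,0)$
gives $g=\col(3,4)$, whereas $z(0)=\col(0,-0.01)$ gives $g=\col(2,2.01)$.
Theorem~\ref{thm:state} will show that the terminal errors are $\col(2,3)$ and
$\col(1.005,2)$, respectively. An initial offset of one hundredth of a
threshold thus moves the outcome by a full threshold, however far the leader
travels.
\end{exmp}

Let $\mathcal R$ be the set of all height vectors obtained in
Lemma~\ref{lem:greatest}. Equivalently, $\sigma\in\mathcal R$ if and only if
$\sigma\leq\one$ and no nonzero $m\in\Z_{\geq0}^N$ satisfies
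\begin{equation}
\sigma+C^{-1}(I-P)Cm\leq\one.
\label{eq:script}
\end{equation}
The Borel set $GC\mathcal R$ meets every coset exactly once. Reduction modulo
$C\Z^N$ maps it bijectively onto $\prod_i[0,c_i)$ by piecewise translations.
Consequently,
\begin{equation}
\text{uniform remainders make $\sigma$ uniform on $\mathcal R$.}
\label{eq:uniform}
\end{equation}
For a common threshold, $\mathcal R$ is described by the real-valued form of the
recurrence criterion of \citet{Dhar1990}; see \citet{Postnikov2004} for the
integer case on directed graphs.

\begin{lem}\label{lem:burning}
Let $c_1=\cdots=c_N$ and $\sigma\leq\one$. Then $\sigma\in\mathcal R$ if and only
if every nonempty $S\subseteq\mathcal V$ contains a follower $i$ with
$\sigma_i>p_i(S)$.
\end{lem}

\begin{pf}
If $\sigma_i\leq p_i(S)$ for all $i\in S$, then $m=\one_S$ satisfies
\eqref{eq:script}. Conversely, let $m\neq0$ satisfy \eqref{eq:script}, and let
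$S$ be the set where $m$ is maximal. With $m_0:=0$, every $i\in S$ has
$((I-P)m)_i=\sum_{q=0}^Np_{iq}(m_i-m_q)\geq1-p_i(S)$. Hence $\sigma_i\leq p_i(S)$.
\end{pf}

\section{Communication and Performance Analysis}
\label{sec:analysis}

The first result bounds the communication and shows that the closed loop
selects the greatest stable lag.

\begin{thm}\label{thm:state}
Under Assumptions~\ref{ass:graph} and~\ref{ass:leader}, protocol
\eqref{eq:protocol} has the following properties.

(i) For every $i\in\mathcal V$ and $t\geq0$,
\begin{equation}
c_iM_i(t)\leq c_0M_0(t)+\bigl(W^{-1}\abs{e(0)}\bigr)_i.
\label{eq:count}
\end{equation}
In particular, if the leader broadcasts finitely often, then so does every
follower.

(ii) Let $y\in\R$ and $g:=g(y\one-z(0))$. If $y\one-\hat z(t_1)\geq g$ and
$\hat z_0\leq y$ on $[t_1,t_2]$, then $y\one-\hat z\geq g$ on $[t_1,t_2]$.

(iii) If the leader makes a large set-point change to $y$, then
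$\hat z(t)=y\one-g$ for all large $t$, and
\begin{equation}
d=Pg,\qquad g-\bm c\leq d<g.
\label{eq:terminal}
\end{equation}
\end{thm}

\begin{pf}
\emph{Broadcast count:} Between events, $w_i$ is constant, and
\eqref{eq:pursuit} moves $z_i$ toward $w_i$ without crossing it. Thus
$\abs{w_i-z_i}$ decreases by exactly the distance traveled. A broadcast of node
$q$ increases it by at most $p_{iq}c_q$, and its initial value is
$\abs{e_i(0)}/h_i$. Moreover, follower $i$ travels at least $c_i$ between two of
its own broadcasts. Therefore
\begin{equation*}
c_iM_i(t)\leq\int_0^t\abs{\dot z_i}
\leq\frac{\abs{e_i(0)}}{h_i}+\sum_{q=0}^Np_{iq}c_qM_q(t).
\end{equation*}
All counts are finite because the solution is non-Zeno. For
$V:=\col(c_iM_i(t))$, these inequalities read $WV\leq\abs{e(0)}+bc_0M_0(t)$.
Multiplying by $W^{-1}\geq0$ and using $W^{-1}b=\one$ gives \eqref{eq:count}.

\emph{Invariance of the lag:} The argument adapts the least action principle
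for sandpiles \citep{Fey2010}. Suppose that the inequality in (ii) first fails
at $t^\star\in(t_1,t_2]$, for follower $i$. Since $y-\hat z_i\in g_i+c_i\Z$, this
follower broadcasts the value $a:=y-g_i+c_i$ at $t^\star$. On $[t_1,t^\star)$,
stability of $g$ gives $w_i\leq y-(Pg)_i\leq a$. Hence $u:=a-z_i$ satisfies
$\dot u\geq-\gamma_iu$ there. Also $u(t_1)>0$, because
$z_i(t_1)<\hat z_i(t_1)+c_i\leq a$. As $\gamma_i$ is bounded, $u(t^\star)>0$, which
contradicts $z_i(t^\star)=a$.

\emph{Terminal state:} By \eqref{eq:large} and Lemma~\ref{lem:greatest}, part
(ii) applies with $t_1=0$ and every $t_2$. By (i), the lag $y\one-\hat z$ is
eventually a constant $x\geq g$. Then $w=y\one-Px$ is constant too, and $z\to w$
by \eqref{eq:pursuit}. Since no further broadcast occurs,
$w\leq\hat z+\bm c$, so $x$ is stable. Thus $x\leq g$, and hence $x=g$. Finally,
$Pg=g-C\sigma$ with $\sigma\in(0,1]^N$.
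\end{pf}

The second result determines the size of this error.

\begin{thm}\label{thm:mean}
Let Assumptions~\ref{ass:graph} and~\ref{ass:leader} hold, and let the leader
make a large set-point change to $y$.

(i) For arbitrary thresholds, $0\leq d\leq\bar d$, and $d=\bar d$ whenever
$y\one-z(0)\in G\bm c+C\Z^N$. With uniform remainders, $d$ stochastically
dominates $PGCU$, where $U$ is uniform on $(0,1]^N$. In particular,
$\E d\geq\bar d/2$.

(ii) If $c_1=\cdots=c_N=c$ and the remainders are uniform, then
\begin{equation}
\E g=\frac c2\,(T+\Lambda).
\label{eq:mean}
\end{equation}
Consequently, with $\bar d=cPT=c(T-\one)$,
\begin{equation}
\tfrac12\bar d\leq\E d=\tfrac12\bigl(\bar d+cP\Lambda\bigr)\leq\tfrac34\bar d.
\label{eq:ratio}
\end{equation}

(iii) If $c_1=\cdots=c_N=c$, then for all remainders and all $i\in\mathcal V$,
\begin{equation}
g_i>c\,(T_i/N-1).
\label{eq:lower_directed}
\end{equation}
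If, in addition, $A$ is symmetric, then
\begin{equation}
g_i>c\,(T_i-N)/2.
\label{eq:lower_undirected}
\end{equation}
\end{thm}

\begin{pf}
Throughout, $g=GC\sigma$ and $d=Pg$.

\emph{Worst case and domination:} The bounds on $d$ follow from
$0<\sigma\leq\one$. The vector $G\bm c$ is stable and dominates every stable
vector, so it is the greatest stable element of its coset. This gives the case
of equality.

By \eqref{eq:script}, $\sigma\in\mathcal R$ and $\sigma\leq\sigma'\leq\one$ imply
$\sigma'\in\mathcal R$. In view of \eqref{eq:uniform}, each $\sigma_k$ is
therefore, given the other heights, uniform on a subinterval of $(0,1]$ with
right endpoint $1$. It follows that
$\Pr(\sigma_k>u\mid\sigma_1,\ldots,\sigma_{k-1})\geq1-u$ for $u\in[0,1]$.
Generating the heights one at a time from their conditional quantile functions
produces a coupling with $\sigma\geq U$. This proves (i). From now on, the
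follower thresholds are equal.

\emph{Mean height of one follower:} Fix $k\in\mathcal V$. For the random pointer
map $f$, let $D_k$ be the set of followers whose orbit meets $k$. This set
contains $k$ and does not depend on $f(k)$. We claim that
\begin{equation}
\E\sigma_k=\frac{1+\lambda_k}{2},\quad
\lambda_k:=\E\bigl[p_k(D_k)\mid f\text{ acyclic}\bigr].
\label{eq:height}
\end{equation}
This is a weighted directed version of a relation of \citet{Priezzhev1994}. To
prove it, we use the equivalence of random thresholds and random pointers due
to \citet{Kempe2003}.

Consider two models. A set of nodes $B$ \emph{ignites} follower $j$ if
$U_j>1-p_j(B)$ in the first model, and if $f(j)\in B$ in the second. Start from
$B=\{0\}$ and, in successive rounds, add to $B$ all ignited followers other than
$k$. When this stalls, let $S$ be the set of remaining followers. Then continue,
now allowing $k$, until the process stalls again.

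In both models, the event that $B$ ignites $j$ has probability $p_j(B)$,
increases with $B$, and depends only on the variable attached to $j$. The
probability of any complete history is thus a product over the followers. Let
$B'$ be the last set against which $j$ was tested without being ignited, or
$\varnothing$ if there is none. The factor of $j$ is $p_j(B)-p_j(B')$ if $j$ is
then added through $B$, and $1-p_j(B')$ if it is never added. Hence the
histories have the same law in the two models.

In the first model, all followers are added if and only if $U\in\mathcal R$.
Indeed, a nonempty final remainder violates the condition of
Lemma~\ref{lem:burning}, and no member of a violating set can be the first of
that set to be added. In the second model, all followers are added if and only
if $f$ is acyclic, in which case $S=D_k$. Therefore
$\E[p_k(S)\mid U\in\mathcal R]=\lambda_k$.

Now fix $U_j$ for all $j\neq k$, which determines $S$. The second stage starts if
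and only if $U_k>p_k(S)$, and its further course does not depend on $U_k$. Given
these values and $U\in\mathcal R$, the variable $U_k$ is thus uniform on
$(p_k(S),1]$. Together with \eqref{eq:uniform}, this proves \eqref{eq:height}.

\emph{Erased cycles:} Let $\omega=(\omega_0,\ldots,\omega_l)$ be a self-avoiding
path of followers with $\omega_0=i$, and let $p(\omega)$ be the product of its
transition probabilities. We use the standard decomposition of loop-erased
walks \citep[Ch.~9]{Lawler2010}. A finite walk has loop erasure $\omega$ exactly
when it consists of the steps of $\omega$ with, at each $\omega_r$, an inserted
closed walk in $F_r:=\mathcal V\setminus\{\omega_0,\ldots,\omega_{r-1}\}$. This
decomposition is unique. By Cramer's rule, the closed walks at $\omega_r$ have
total weight $Z(F_{r+1})/Z(F_r)$, and these ratios telescope. Hence the mean
number of times that the current loop erasure equals $\omega$ and the next step
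goes to $\omega_r$, $r<l$, is
\begin{equation}
\mu(\omega,r):=p(\omega)\,p_{\omega_l\omega_r}
\frac{Z(\mathcal V\setminus\omega)}{Z(\mathcal V)}.
\label{eq:lasso}
\end{equation}
The product $Z(\mathcal V)\mu(\omega,r)$ is the probability that the orbit of $i$
under $f$ follows $\omega$ and returns to $\omega_r$, and that $f$ has no other
cycle. Summation over $(\omega,r)$ gives
\begin{equation}
Z(\mathcal V)\Lambda_i=\Pr(\mathcal E_i),
\label{eq:unicycle}
\end{equation}
where $\mathcal E_i$ is the event that $f$ has exactly one cycle and the orbit of
$i$ enters it.

\emph{Mean lag:} We show that $(I-P)\Lambda=\lambda$. Fix $k$ and condition on
$f(j)$ for all $j\neq k$. Let $\pi_j$ be the conditional probability of
$\mathcal E_j$, and put $\alpha:=p_k(D_k)$. There are three cases.

If the revealed pointers contain no cycle, then $\pi_j=\alpha$ on $D_k$ and
$\pi_j=0$ elsewhere. Hence $((I-P)\pi)_k=\alpha(1-\alpha)$. In this case $f$ is
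acyclic with conditional probability $1-\alpha$.

If they contain exactly one cycle, let $Q$ be the set of followers whose orbit
enters it without meeting $k$. Then $\pi_j=p_k(Q)$ on $D_k$, $\pi_j=1-\alpha$ on
$Q$, and $\pi_j=0$ elsewhere. Hence
\begin{equation*}
((I-P)\pi)_k=p_k(Q)-\alpha p_k(Q)-p_k(Q)(1-\alpha)=0.
\end{equation*}
If they contain two or more cycles, then $\pi=0$.

In each case, $((I-P)\pi)_k$ is the conditional mean of
$p_k(D_k)\one_{\{f\text{ acyclic}\}}$. Take expectations and divide by
$Z(\mathcal V)=\Pr(f\text{ acyclic})$. By \eqref{eq:unicycle}, this gives
$(I-P)\Lambda=\lambda$. Equation \eqref{eq:height} then yields
$\E g=\frac c2G(\one+\lambda)=\frac c2(T+\Lambda)$. Multiplying by $P$ and using
\eqref{eq:Lambda} gives \eqref{eq:ratio}.

\emph{Bounds for all remainders:} Starting from $S=\mathcal V$, repeatedly use
Lemma~\ref{lem:burning} to remove from $S$ a follower $k$ with
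$\sigma_k>p_k(S)$. Call a step $k\to j$ between followers an ascent if $j$ is
removed after $k$, and a descent otherwise. Then $\sigma_k$ exceeds the
probability that a step from $k$ is an ascent. Since
$g_i=c\sum_kG_{ik}\sigma_k$, we obtain $g_i>c\,\E J$, where $J$ is the number of
ascents of the walk from $i$.

The ascents cut the sequence of visited followers into $J+1$ descending runs,
each with at most $N$ entries. Hence $T_i\leq N(\E J+1)$, which proves
\eqref{eq:lower_directed}. If $A$ is symmetric, reversing the cycle
$(\omega_r,\ldots,\omega_l,\omega_r)$ leaves \eqref{eq:lasso} unchanged and
exchanges the ascents and descents of that cycle. On average, therefore, half
of the erased steps are ascents. At most $N$ steps are never erased, so
$\E J\geq(T_i-N)/2$. This proves \eqref{eq:lower_undirected}.
\end{pf}

Despite the sensitivity seen in Example~\ref{ex:two}, the error of a large
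network can be essentially deterministic. Consider the grid
$\mathcal V=\{1,\ldots,n\}^2$ with unit weights between nearest neighbors, and
let $b_i$ be the number of lattice neighbors of $i$ outside $\mathcal V$. Write
$\delta_i$ for the graph distance between $i$ and the leader.

\begin{thm}\label{thm:grid}
Let the hypotheses of Theorem~\ref{thm:mean}(ii) hold on this grid for every
$n$. Then, for every $\varepsilon\in(0,1/2)$,
\begin{equation}
\lim_{n\to\infty}\ \max_{i:\,\delta_i\geq\varepsilon n}
\E\biggl[\Bigl(\frac{d_i}{\bar d_i}-\frac{21}{32}\Bigr)^2\biggr]=0.
\end{equation}
\end{thm}

\begin{pf}
Scale so that $c=1$. The walk is the simple random walk $X_t$, stopped when it
leaves $\mathcal V$. Since $\|X_t-i\|_2^2-t$ is a martingale,
$T_i\geq\delta_i^2\geq\varepsilon^2n^2$. By \eqref{eq:terminal} and
$\bar d_i=T_i-1$, it suffices to prove the claim for $g_i/T_i$.

For $m\in\{1,\ldots,n\}$, let $L_m:=\{k\in\mathcal V:k_1=m\}$ and
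$\psi_m(k):=n+1-\abs{k_1-m}$. This function is integer-valued, and it is also
nonnegative on the outer boundary of the grid. Hence
\begin{equation}
(I-P)\psi_m\geq\tfrac12\one_{L_m},\qquad
\sum_{k\in L_m}G_{ik}\leq2(n+1),
\label{eq:column}
\end{equation}
where the second inequality follows from the first on multiplying by $G$. The
same bounds hold with the two coordinates exchanged.

\emph{Limit of the mean:} Put
$\zeta_k:=\lceil4\sigma_k\rceil-1\in\{0,1,2,3\}$. The condition of
Lemma~\ref{lem:burning} says that every nonempty $S$ contains some $k$ for which
$\zeta_k$ is at least the number of neighbors of $k$ in $S$. This is the
recurrence criterion for the classical sandpile on the grid. By
\eqref{eq:uniform}, $\zeta$ is a uniform recurrent configuration, and
$\E\sigma_k=(\E\zeta_k+1/2)/4$.

We use two published facts. The uniform recurrent measures converge weakly
along any exhaustion of $\Z^2$ by boxes, to a limit that does not depend on the
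exhaustion \citep{Athreya2004}. The mean height under this limit is $17/8$
\citep{Poghosyan2011,Kenyon2015}. It follows that $\E\sigma_k\to21/32$ as
$\delta_k\to\infty$, uniformly in $n$. For fixed $r$, the followers with
$\delta_k\leq r$ lie in $4r$ rows and columns. By \eqref{eq:column}, they
contribute at most $8r(n+1)=o(T_i)$ to $T_i=\sum_kG_{ik}$. Since
$\E g_i=\sum_kG_{ik}\E\sigma_k$, we conclude that $\E g_i/T_i\to21/32$, uniformly
over $\delta_i\geq\varepsilon n$.

\emph{Concentration:} Take $\varphi$ uniform on $[0,1)^{\mathcal V}$. For a vector
$v$, let $g(\varphi;v):=g(\varphi-Gv)+Gv$. This is the greatest
$x\in\varphi+\Z^{\mathcal V}$ with $(I-P)x\leq\one+v$, so it is nondecreasing in
$v$. By translation invariance of the uniform law modulo $\Z^{\mathcal V}$, its
mean is $\E g+Gv$.

Fix a follower $j$, and put $v^j:=(I+P)\one_{\{j\}}$ and
$g^\pm:=g(\varphi;\pm v^j)$. Resampling $\varphi_j$ gives
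$\varphi'=\varphi+a\one_{\{j\}}$ with $\abs a\leq1$. Both $g(\varphi)$ and
\begin{equation*}
g(\varphi')-a\one_{\{j\}}=g\bigl(\varphi;-a(I-P)\one_{\{j\}}\bigr)
\end{equation*}
lie between $g^-$ and $g^+$. Thus
\begin{equation*}
\abs{g_i(\varphi')-g_i(\varphi)}\leq Y_j:=g_i^+-g_i^-+\one_{\{i=j\}}.
\end{equation*}
Since $\E(g^+-g^-)=2Gv^j$ and $\sum_jv^j\leq2\one$, we have
$\sum_j\E Y_j\leq4T_i+1$.

Next, let $\psi:=4\sum_{m:\abs{m-j_1}\leq1}\psi_m$. By \eqref{eq:column},
$(I-P)\psi\geq2v^j$. As $\psi$ is integer-valued, maximality of $g^-$ gives
$g^+-\psi\leq g^-$. Hence $Y_j\leq12n+13$. The Efron--Stein inequality
\citep{Steele1986} bounds a variance by half the sum of the mean squared changes
under independent resampling of single coordinates. Therefore
\begin{equation*}
\Var g_i\leq\tfrac12\sum_j\E Y_j^2\leq\tfrac12(12n+13)(4T_i+1),
\end{equation*}
which is $o(T_i^2)$ uniformly over $\delta_i\geq\varepsilon n$.
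\end{pf}

\begin{rem}
The parameters $k_i$, $\theta_i$, and $\rho_i$ do not appear in
\eqref{eq:count} or \eqref{eq:terminal}. The proofs use only a complete
non-Zeno solution of \eqref{eq:pursuit} in which each $\gamma_i\geq0$ is locally
bounded and has a divergent integral. In particular, the linear law
$\dot z_i=h_i(w_i-z_i)$ reaches the same terminal state as the PPC law.
Narrowing the performance function changes the transient but not the terminal
error.
\end{rem}

\begin{rem}
The coefficient of $c_0M_0$ in \eqref{eq:count} is optimal on every graph. A
nondecreasing leader that makes a large set-point change has
$c_0M_0(\infty)=y-z_0(0)$, whereas
$c_iM_i(\infty)\geq y-z_i(0)-(G\bm c)_i$. With equal thresholds, every follower
thus broadcasts as often as this leader, up to a constant independent of $y$.
\end{rem}

\begin{rem}
Modeling the sampling errors of the followers as independent and uniform on
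$(0,c]$ would predict $\E g=cT/2$. By \eqref{eq:mean}, this is exact on acyclic
graphs and too optimistic by $c/2$ per erased cycle otherwise. Both constants
in \eqref{eq:ratio} are sharp, as the first two rows of Table~\ref{tab:paths}
show.
\end{rem}

\begin{rem}
The lower bounds do not require the leader to stop. By
Theorem~\ref{thm:state}(ii), whenever $\hat z_0(t)$ equals its running maximum
$y$ and \eqref{eq:large} holds, we have $z_0(t)-z_i(t)>g_i-c_i-c_0$.
\end{rem}

\begin{rem}
Theorem~\ref{thm:mean} settles the choice of a common threshold up to a factor
of two. For a tolerance $\epsilon$, the condition $c\max_i(T_i-1)\leq\epsilon$
guarantees $d\leq\epsilon\one$. The condition $c\max_i(T_i-1)\leq2\epsilon$ is
necessary even for $\E d\leq\epsilon\one$.
\end{rem}

\section{Numerical Examples}
\label{sec:examples}

The values below are evaluated from the formulas above; no new simulation is
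reported. Consider first the six-follower tree simulated by
\citet{Gkesoulis2026}, with $c_q=0.01$ and $z_0(t)=\sin(0.5t)$ on $[0,30]$. The
leader travels the distance $10-\sin15<9.35$, so $M_0(30)\leq934$. Their initial
state gives $W^{-1}\abs{e(0)}=\col(2,1,2.5,6,2.8,1.5)$. Hence \eqref{eq:count}
allows at most $7\cdot934+1580=8118$ broadcasts in total, compared with the
$6934$ that they observe. The inter-event times constructed in their proof have
$\beta_i>50/51$ for these data and allow more than $2\cdot10^6$ broadcasts per
follower.

\begin{table}[!t]
\centering
\caption{Mean terminal lag of follower $N$ for unit weights, a common
threshold $c$, and uniform remainders.}
\label{tab:paths}
\small
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\toprule
Path & $T_N$ & $\Lambda_N$ & $\E g_N/c$\\
\midrule
Directed & $N$ & $0$ & $N/2$\\
Undirected & $N^2$ & $(N^2-N)/2$ & $(3N^2-N)/4$\\
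Feedback & $3\cdot2^{N-1}-2$ & $2^{N-1}-1$ & $2^N-3/2$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:paths} shows the effect of adding links to the directed path
$0\to1\to\cdots\to N$. In the undirected path, every erased cycle has two steps
and exactly $N$ steps survive. In the feedback path, each follower $i<N$ also
receives from follower $N$. Every return of the walk to $N$ then closes one
cycle, and each departure from $N$ reaches the leader without returning with
probability $2^{1-N}$.

For $N=12$ and $c=0.01$, the three mean lags are $0.06$, $1.05$, and about
$40.9$. By Theorem~\ref{thm:mean}(iii), the last two lags exceed $0.66$ and $5.1$
for all remainders and all controller parameters. Condition \eqref{eq:large}
holds in the three cases once $y$ exceeds every initial follower state by
$0.12$, $1.44$, and $61.42$, respectively.

\section{Conclusion}
\label{sec:conclusion}

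After a large set-point change without overshoot, the event-based PPC protocol
stops in a recurrent sandpile configuration that its controller parameters
cannot influence. The followers broadcast essentially no more than the leader,
but their sampling errors accumulate. For a common threshold and uniform
remainders, the mean accumulation is given exactly by the steps and erased
cycles of a random walk. An exact mean for unequal follower thresholds, and the
terminal state after small or overshooting changes, remain open.

\end{document}
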